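# The Price of a Prior: Optimal Wasserstein Continuity of Exact Confidence Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration method takes a distribution of scores and labels and returns a rule for correcting the scores. Ideally the corrected forecast is calibrated on every input distribution, equals the true calibration curve whenever that curve lies in a prior family, and changes little when the data are perturbed. We determine how far the third goal is compatible with the first two, for every prior family that contains the identity.

The answer is an explicit two-point quantity $\Omega(\eta)$ of the prior. For any number of classes $K$, we construct a randomized method whose distribution of forecasts moves by at most $120\,\Omega(\eta)$ when the data move by $\eta$ in Euclidean Wasserstein distance. No method improves on $\Omega(\eta)/2$ for binary labels, or for Hölder priors with any $K$ and small $\eta$. For arbitrary multiclass priors the lower bound has order $\Omega(\eta)/\sqrt K$. Thus Lipschitz continuity is never attainable, and continuity is attainable exactly when the prior is equicontinuous.

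For the prior of $\Lambda$-Lipschitz curves, $\Lambda\ge1$, we attain the optimal order $\sqrt{\Lambda\eta}$ with a calibrated forecast whose Brier score equals that of the best curve in the prior, on every distribution. Finally, no continuous deterministic binary method that preserves a perfect classifier can guarantee even approximate calibration.

## 1 Introduction

Post-hoc calibration turns a classifier's scores into probabilities on which decisions can be based. The scores used to fit the correction are subject to rounding, numerical noise and small changes in the model. A correction that reacts sharply to such changes is hard to trust.

Existing methods offer three kinds of guarantee:

1. Histogram binning and isotonic regression are exactly calibrated on the distribution to which they are fitted (Zadrozny and Elkan 2001, 2002). Their output can jump when a score crosses a bin boundary or two scores exchange order.
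2. Parametric methods such as beta calibration recover the true curve when their prior is right (Kull, Silva Filho, and Flach 2017). They need not be calibrated when it is wrong.
3. Adding noise of a fixed size gives continuity, but blurs forecasts that were already correct.

Dong, Jiang, Pan, and Yu (2025) fit a prior family of curves by binomial process modeling. They propose that a calibration *method*, like a calibration metric, should be Lipschitz continuous in the data distribution under the Wasserstein distance. This raises a general question: **how continuous can a method be if it is always calibrated and recovers the true curve whenever the prior holds?**

We answer this question for every prior containing the identity. The construction begins with Lipschitz-constrained least squares. Its fitted values are usually miscalibrated, but they can always be randomly reassigned among the inputs so that they become exactly calibrated while keeping their distribution. A random choice of the Lipschitz constant then adapts the method to the prior.

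The contributions are:

- **The optimal modulus of continuity.** We determine it for the distribution of forecasts, for every such prior and every fixed $K$. The upper constant is independent of $K$. So is the lower constant for Lipschitz and Hölder priors (Theorem 1, Corollary 2).
- **Continuity of individual forecasts.** A second method achieves the same modulus input by input, at the cost of a factor $K^{1/4}$ (Theorem 2).
- **No loss of accuracy for Lipschitz priors.** Optimal continuity and exact calibration are compatible with exactly the Brier score of the best curve in the prior, even when the prior is wrong (Theorem 3).
- **Necessity of randomization.** A continuous deterministic binary method that preserves a perfect classifier has constant distance to calibration on some input (Theorem 4).

## 2 Background and Related Work

Let $\Delta\subset\mathbb R^K$ be the probability simplex, $K\ge2$. We write $|\cdot|$ for the Euclidean norm, in which $\Delta$ has diameter $\sqrt2$, and $|\cdot|_1$ for the $\ell_1$ norm. A data distribution $D$ is the law of a score $S\in\Delta$ and a label $Y\in\{e_1,\dots,e_K\}$. Its calibration curve is $g_D(S)=\mathbb E[Y\mid S]$.

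Top-label calibration is the case $K=2$. In its usual *scalar coordinates*, the score lies in $[0,1]$, the label is a hit $H\in\{0,1\}$, and all distances are divided by $\sqrt2$.

### 2.1 Confidence Calibration

A *post-processing* is a forecast $U\in\Delta$ drawn from a Markov kernel given $S$, without access to $Y$. It is *calibrated* if $\mathbb E[Y\mid U]=U$, or equivalently if $\mathbb E[g_D(S)\mid U]=U$. In that case

$$
\mathbb E|g_D(S)-U|^2=\mathbb E|g_D(S)|^2-\mathbb E|U|^2,
\qquad \mathbb E|Y-U|^2=1-\mathbb E|U|^2. \tag{1}
$$

A *method* assigns a kernel $\kappa_D$, and hence a forecast $U_D$, to every $D$.

**Definition 1 (Exact method).** A *prior* $\mathcal G$ is a set of Borel maps $\Delta\to\Delta$ containing the identity. A distribution $D$ *follows* $\mathcal G$ if $g_D(S)=g(S)$ almost surely for some $g\in\mathcal G$. A method is *$\mathcal G$-exact* if

- $U_D$ is calibrated under $D$ for every $D$, and
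- $U_D=g_D(S)$ almost surely whenever $D$ follows $\mathcal G$.

For the smallest prior, $\{\mathrm{id}\}$, the second condition says only that calibrated scores are left alone. It excludes the method that always reports the base rate.

### 2.2 Continuity in Calibration

Błasiok, Gopalan, Hu, and Nakkiran (2023a) developed the theory of continuous calibration *metrics*. For binary labels, they showed that a predictor within $\delta$ of calibration can be post-processed to calibration by moving it $O(\sqrt\delta)$, and that this is tight. Our lower bounds adapt their two-point example.

Błasiok and Nakkiran (2024) and Hartline, Wu, and Yang (2025) obtain square-root guarantees by adding noise to binary scores. Closest to our question, Gopalan, Stavropoulos, Talwar, and Tankala (2026) compare noisy binary forecasts on two distributions at Wasserstein distance $\eta$. At noise level $\sigma$, their regret bound has order $\sigma+(\delta+\eta)/\sigma$, where $\delta$ is the smooth calibration error.

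These guarantees are strongest near calibration, with the noise or bin width tuned to the error. We need a single method that handles all pairs of distributions at all scales and makes no error when the prior holds.

### 2.3 Least Squares and Convex Order

Błasiok et al. (2023b) relate optimality under Lipschitz post-processing to approximate calibration. Chiron et al. (2026) observe that tight Lipschitz constraints make networks underconfident. Vector-valued Lipschitz regression is studied as a convex program by Zaichyk et al. (2024).

Our proofs use the theorems of Kirszbraun (1934) and Strassen (1965), and several ideas with precedents elsewhere. The link between contractions and convex domination appears in Bénilan and Crandall (1991) and Gozlan and Juillet (2020). Resolvents of reversible Markov chains appear in Ball's (1992) work on Lipschitz extension. Our selection rule is a randomized relative of Lepski's (1990) method, with the geometric thinning of scales used in interpolation theory.

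## 3 Method

Three questions organize this section. How can a stable fit be made exactly calibrated (Section 3.1)? How flexible should that fit be (Section 3.2)? Can any other method be more stable (Section 3.3)?

### 3.1 Calibrating a Lipschitz Fit

Let $\mu$ be the law of $S$, and let $\mathcal C_L\subset L^2(\mu;\mathbb R^K)$ consist of the $L$-Lipschitz maps $\Delta\to\mathbb R^K$. This set is convex, and it is closed by the Arzelà–Ascoli theorem. Define

$$
\psi_L=\operatorname*{argmin}_{f\in\mathcal C_L}\mathbb E|Y-f(S)|^2,
\qquad \psi_\infty=g_D. \tag{2}
$$

Thus $\psi_L$ is the projection of $g_D$ onto $\mathcal C_L$. Projecting its values onto $\Delta$ increases neither the loss nor the Lipschitz constant, so we take $\psi_L$ to map into $\Delta$.

When $S$ has finite support, the following procedure calibrates the fit.

**Algorithm 1: Calibration by a random walk.**

*Input:* distinct scores $s_i$, masses $\mu_i>0$, label frequencies $g_i$, and $L\ge1$.

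1. Minimize $\sum_i\mu_i|g_i-v_i|^2$ subject to $|v_i-v_j|^2\le L^2|s_i-s_j|^2$ for $i<j$.
2. Take Lagrange multipliers $w_{ij}=w_{ji}\ge0$, so that $\mu_i(g_i-v_i)=\sum_jw_{ij}(v_i-v_j)$.
3. Set $(Af)_i=\mu_i^{-1}\sum_jw_{ij}(f_i-f_j)$ and $P=(I+A)^{-1}$.
4. On input $s_i$, report $v_j$ with probability $P_{ij}$.

By Kirszbraun's theorem, $v_i=\psi_L(s_i)$. The multipliers exist because constant maps are strictly feasible. The matrix $-A$ generates a Markov chain reversible with respect to $\mu$. Hence $P=\int_0^\infty e^{-t}e^{-tA}\,dt$ is stochastic and $\mu_iP_{ij}=\mu_jP_{ji}$.

Step 2 says that $v=Pg$. Therefore index $j$ is drawn with probability $\mu_j$, and

$$
\mathbb E[Y\mid j]=\sum_iP_{ji}g_i=v_j.
$$

The forecast is calibrated and has the law of $\psi_L(S)$. Lemma 2 supplies such a forecast for arbitrary $D$.

### 3.2 Selecting the Lipschitz Constant

A small $L$ gives stability, while recovering every curve in the prior may require $L=\infty$. We refine the fit for as long as its changes are of a size that the prior could explain. After a larger change, we continue only with reduced probability.

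Call $\Delta$-valued random variables $X_0,X_1,\dots,X_\infty$ a *ladder* if $\mathbb E|X_k-X_\infty|\to0$.

**Algorithm 2: Selecting a level.**

*Input:* the law of a ladder and finite tolerances $b_k\ge0$, with $b_\infty=0$.

1. Set $k_0=0$. While $b_{k_i}>0$, let $k_{i+1}$ be the least index in $(k_i,\infty]$ with $b_{k_{i+1}}\le b_{k_i}/2$. This list may be infinite.
2. For each $i\ge1$ in the list, set
$$
d_i=X_{k_i}-X_{k_{i-1}},\qquad \delta_i=\mathbb E|d_i|,\qquad \tau_i=2b_{k_{i-1}}.
$$
3. Set $q_0=1$ and $q_i=1/\max\{1,\delta_1/\tau_1,\dots,\delta_i/\tau_i\}$.
4. Draw an independent uniform $V\in(0,1)$ and return $J=\sup\{k_i:V\le q_i\}$.

Our main method uses $X_k=\psi_{4^k}(S)$. This is a ladder because Lipschitz maps are dense in $L^2(\mu)$. The prior enters only through

$$
b_k=\sup\{\mathbb E|X_k-X_\infty|:\ D\text{ follows }\mathcal G\}. \tag{3}
$$

The method reports a calibrated forecast with the law of $X_J$.

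### 3.3 Theoretical Guarantee

#### Continuity

**Definition 2 (Moduli).** The cost of a coupling $\gamma$ of $D$ and $D'$ is $\mathbb E_\gamma[|S-S'|+|Y-Y'|]$, and $W(D,D')$ is the least cost. Write $W_1$ for the Wasserstein distance between laws on $\Delta$. The *modulus* of a method is

$$
\omega(\eta)=\sup_{W(D,D')\le\eta}W_1(\operatorname{law}U_D,\operatorname{law}U_{D'}).
$$

Its *individual modulus* $\omega^+(\eta)$ is the supremum of $\mathbb E_\gamma W_1(\kappa_D(S),\kappa_{D'}(S'))$ over all $D,D'$ and all couplings of cost at most $\eta$. Always $\omega\le\omega^+$.

These are the randomized counterparts of the two continuity requirements in Theorem 1 of Dong et al. We use the label form of their distance. They also give a form that compares per-score frequencies, about which we make no claim.

**Definition 3 (Two-point modulus of a prior).**

$$
\Omega_{\mathcal G}(\eta)=\sup_{g\in\mathcal G,\ s\ne s'}\min\left\{|g(s)-g(s')|,\ \frac{\eta}{|s-s'|}\right\}.
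$$

**Theorem 1.** *Let $K\ge2$ and let $\mathcal G$ be a prior.*

*(a) The method of Section 3.2 is $\mathcal G$-exact and satisfies $\omega(\eta)\le120\,\Omega_{\mathcal G}(\eta)$ for all $\eta>0$.*

*(b) For every $\mathcal G$-exact method, every $g\in\mathcal G$, and all $s,s'$ with $v=g(s)-g(s')\ne0$,*

$$
\omega(\eta)\ge\frac12\min\left\{|v|,\ \frac{4|v|}{|v|_1}\cdot\frac{\eta}{|s-s'|}\right\}. \tag{4}
$$

*In particular, $\omega(\eta)\ge\min\{1/2,\,2/\sqrt K\}\,\Omega_{\mathcal G}(\eta)$.*

**Corollary 1.** *Every $\mathcal G$-exact method has $\omega(\eta)\ge\sqrt\eta/2$ for $\eta\le1$, so none is Lipschitz continuous. There is one whose forecast law is continuous in $D$ if and only if $\mathcal G$ is equicontinuous.*

The next theorem controls the forecast given to each input. For fixed $K$, it shows that this stronger requirement has the same optimal order.

**Theorem 2.** *For every prior there is a $\mathcal G$-exact method with*

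$$
\omega^+(\eta)\le100\,K^{1/4}\,\Omega_{\mathcal G}(\eta)\qquad\text{for all }\eta>0.
$$

*If every curve in $\mathcal G$ is $\Lambda$-Lipschitz, the same method also satisfies $\omega^+(\eta)\le100(\Lambda^2\eta)^{1/3}$.*

#### Accuracy

Definition 1 does not require an informative forecast when the prior is wrong. For Lipschitz priors we can guarantee this too, by drawing the Lipschitz constant without looking at the data.

**Theorem 3.** *Let $K\ge2$ and $\Lambda\ge1$. Draw an independent uniform $V\in(0,1)$, and let $U_D$ be a calibrated forecast with the law of $\psi_{\Lambda/V}(S)$. This method is exact for the prior of all $\Lambda$-Lipschitz curves and has $\omega(\eta)\le6\sqrt{\Lambda\eta}$. For every $D$,*

$$
\mathbb E|Y-U_D|^2=\min_{f\in\mathcal C_\Lambda}\mathbb E|Y-f(S)|^2.
$$

In particular, the method never increases the classifier's Brier score.

#### Necessity of Randomization

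**Theorem 4.** *Let $K=2$, in scalar coordinates. Consider a deterministic method $U_D=f_D(S)$ whose forecast law is continuous in $D$. Suppose that $U_D=S$ when $D$ is uniform on $\{(0,0),(1,1)\}$. Then, for some $D$, the law of $(U_D,H)$ is at distance at least $1/32$ from every calibrated distribution.*

All proofs are in the Appendix.

## 4 Results for Specific Priors

### 4.1 Lipschitz and Hölder Priors

**Corollary 2.** *Let $0<\alpha\le1$ and $\Lambda\ge1$. Let $\mathcal G$ consist of the identity and all curves with $|g(s)-g(s')|\le\Lambda|s-s'|^\alpha$. Whenever $\rho=(\Lambda\eta^\alpha)^{1/(1+\alpha)}\le1$, we have $\Omega_{\mathcal G}(\eta)=\rho$. The best possible $\omega(\eta)$ then lies between $\rho/2$ and $120\rho$, for every $K$.*

### 4.2 The Beta Prior

In scalar coordinates, the family of Kull et al. used by Dong et al. is

$$
g(s)=\frac{s^\alpha}{s^\alpha+e^c(1-s)^\beta}.
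$$

**Corollary 3.** *The unrestricted beta prior admits no continuous exact method. Restrict it to $\alpha_0\le\alpha,\beta\le M$ and $|c|\le M$, where $0<\alpha_0\le1\le M$. For $\eta\le1$, the best possible $\omega(\eta)$ and $\omega^+(\eta)$ then both have order $\eta^{\alpha_0/(1+\alpha_0)}$, with constants depending only on $\alpha_0$ and $M$.*

The obstruction to Lipschitz continuity already occurs inside the beta family. Take scores uniform on $1/2\pm w$, with either the identity curve or the constant curve $1/2$. The two data distributions are within $2w^2$, but their true forecast laws are $w$ apart. Hence the Lipschitz bound stated by Dong et al. cannot hold, in the label form of the distance, for a fit that recovers both curves.

### 4.3 The Choice of Norm

The number of classes reappears in the $\ell_1$ norm, and our method has the optimal dependence on it.

**Corollary 4.** *Measure scores, labels and forecasts in $\ell_1$, and let $\mathcal G=\{\mathrm{id}\}$. The best possible $\omega(\eta)$ is $\Theta(\min\{1,\sqrt{K\eta}\})$, with absolute constants.*

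## 5 Conclusion and Discussion

For a fixed number of classes, the continuity available to an exact calibration method is determined by how quickly a curve in its prior can change between two scores. The square root is the best possible modulus. For Lipschitz priors, the forecast law attains it in every dimension, with the Brier score of the best curve in the prior.

**Potential Impact, Limitations and Future Work.** Algorithm 1 gives exact multiclass calibration from one convex program and one matrix inverse, without bins. We have not evaluated it empirically.

As with isotonic regression, calibration is exact for the distribution supplied to the method. If that distribution is empirical, we make no claim about fresh data. Even measuring multiclass distance to calibration in $\ell_1$ can require exponentially many samples in $K$ (Gopalan, Hu, and Rothblum 2024).

Two questions remain open as $K$ grows. For arbitrary priors, the bounds in Theorem 1 differ by a factor of order $\sqrt K$. For Lipschitz priors, the best dimension-free exponent of the individual modulus lies between $1/3$ and $1/2$.

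## References

- Ball, K. 1992. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis* 2.
- Bénilan, P.; and Crandall, M. G. 1991. Completely accretive operators. In *Semigroup Theory and Evolution Equations*.
- Błasiok, J.; Gopalan, P.; Hu, L.; and Nakkiran, P. 2023a. A unifying theory of distance from calibration. *STOC*.
- Błasiok, J.; Gopalan, P.; Hu, L.; and Nakkiran, P. 2023b. When does optimizing a proper loss yield calibration? arXiv:2305.18764.
- Błasiok, J.; and Nakkiran, P. 2024. Smooth ECE: Principled reliability diagrams via kernel smoothing. *ICLR*.
- Chiron, A.; Mamalet, F.; Massena, T.; Deltort, T.; and Serrurier, M. 2026. LiST: Lipschitz scaling training for robust and calibrated neural networks. arXiv:2607.07745.
- Dong, J.; Jiang, Z.; Pan, D.; and Yu, H. 2025. Combining priors with experience: Confidence calibration based on binomial process modeling. *AAAI*. arXiv:2412.10658.
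- Gopalan, P.; Hu, L.; and Rothblum, G. N. 2024. On computationally efficient multi-class calibration. arXiv:2402.07821.
- Gopalan, P.; Stavropoulos, K.; Talwar, K.; and Tankala, P. 2026. The importance of being smoothly calibrated. arXiv:2603.16015.
- Gozlan, N.; and Juillet, N. 2020. On a mixture of Brenier and Strassen theorems. *Proceedings of the London Mathematical Society* 120.
- Hartline, J.; Wu, Y.; and Yang, Y. 2025. Smooth calibration and decision making. arXiv:2504.15582.
- Kirszbraun, M. D. 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22.
- Kull, M.; Silva Filho, T.; and Flach, P. 2017. Beta calibration. *AISTATS*.
- Lepski, O. V. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
- Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.
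- Zadrozny, B.; and Elkan, C. 2001. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. *ICML*.
- Zadrozny, B.; and Elkan, C. 2002. Transforming classifier scores into accurate multiclass probability estimates. *KDD*.
- Zaichyk, H.; Biess, A.; Kontorovich, A.; and Makarychev, Y. 2024. Efficient Kirszbraun extension with applications to regression. *Mathematical Programming*.

## Appendix A: Theory Proof

We use two classical results.

- **Kirszbraun's theorem.** An $L$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to an $L$-Lipschitz map on the whole space.
- **Strassen's theorem.** Let $\nu,\nu'$ be compactly supported laws on $\mathbb R^K$ with $\int\varphi\,d\nu\le\int\varphi\,d\nu'$ for every convex $\varphi:\mathbb R^K\to\mathbb R$. Then there are $U\sim\nu$ and $Q\sim\nu'$ with $\mathbb E[Q\mid U]=U$.

Primes mark objects built from $D'$. The norm and inner product of $L^2(\mu;\mathbb R^K)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

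### A.1 The Proof of Theorem 1

The upper bound rests on four lemmas.

**Lemma 1 (Stability of the fit).** *If $1\le L<\infty$ and a coupling has cost at most $\eta$, then $\mathbb E|\psi_L(S)-\psi'_L(S')|\le3\sqrt{L\eta}$.*

*Proof.* Let $R_D(f)=\mathbb E|Y-f(S)|^2$. For every $L$-Lipschitz $f:\Delta\to\Delta$,

$$
|R_D(f)-R_{D'}(f)|\le2\sqrt2\,\mathbb E\big[|Y-Y'|+L|S-S'|\big]\le2\sqrt2\,L\eta.
$$

Put $h=\psi_L-\psi'_L$. Since both fits are projections onto convex sets,

$$
\mathbb E|h(S)|^2\le R_D(\psi'_L)-R_D(\psi_L),\qquad
\mathbb E|h(S')|^2\le R_{D'}(\psi_L)-R_{D'}(\psi'_L).
$$

The right sides sum to at most $4\sqrt2L\eta$. By symmetry, assume $\mathbb E|h(S)|^2\le2\sqrt2L\eta$. The diameter and Lipschitz bounds also give $\mathbb E|\psi'_L(S)-\psi'_L(S')|^2\le\sqrt2L\eta$. The triangle inequality in $L^2$ finishes the proof, because $2^{3/4}+2^{1/4}<3$. ∎

**Lemma 2 (Calibrating the fit).** *For every $D$, any mixture of the laws of $\psi_L(S)$, $L\in[1,\infty]$, is the law of a calibrated post-processing $U$. If the mixture is the law of $g_D(S)$, then $U=g_D(S)$ almost surely.*

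*Proof.* Fix $L<\infty$ and write $\psi=\psi_L$ and $g=g_D$. Let $\varphi$ be convex with Lipschitz gradient. For small $t>0$, the gradient step $u\mapsto u-t\nabla\varphi(u)$ is 1-Lipschitz. Thus $f=\psi-t\nabla\varphi(\psi)$ belongs to $\mathcal C_L$.

The projection inequality $\langle g-\psi,f-\psi\rangle\le0$ gives $\langle g-\psi,\nabla\varphi(\psi)\rangle\ge0$. By convexity,

$$
\mathbb E\varphi(g(S))\ge\mathbb E\varphi(\psi(S))+\langle g-\psi,\nabla\varphi(\psi)\rangle\ge\mathbb E\varphi(\psi(S)).
$$

Moreau envelopes approximate any convex $\varphi:\mathbb R^K\to\mathbb R$ uniformly on $\Delta$, so the inequality holds for all such $\varphi$. It is trivial for $L=\infty$ and is preserved by mixtures. These mixtures are well defined because $\psi_L=L\operatorname{Proj}_{\mathcal C_1}(g/L)$ depends continuously on $L$ in $L^2(\mu)$.

Strassen's theorem gives $(U,Q)$ such that $U$ has the mixture law, $Q$ has the law of $g(S)$, and $\mathbb E[Q\mid U]=U$. On input $S$, draw $U$ from its conditional law given $Q=g(S)$. This post-processing is calibrated. The last assertion follows from (1). ∎

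**Lemma 3 (Stability of the selection).** *Algorithm 2 has the following properties.*

*(i) If $\mathbb E|X_k-X_\infty|\le b_k$ for all $k$, then $X_J=X_\infty$ almost surely.*

*(ii) Suppose two ladders on one probability space satisfy $\mathbb E|X_k-X'_k|\le2^kx$ for all finite $k$. Run the algorithm on both with the same tolerances and the same $V$. Then, for every finite $k$,*

$$
\mathbb E|X_J-X'_{J'}|\le8\cdot2^kx+16b_k.
$$

*Proof.* (i) We have $\delta_i\le b_{k_i}+b_{k_{i-1}}\le\tau_i$, so every $q_i$ equals 1. Hence either $J=\infty$ or $J$ is a fixed index with $b_J=0$.

(ii) By the ladder property, the expansion

$$
X_J=X_0+\sum_{i\ge1}\mathbf 1\{V\le q_i\}\,d_i
$$

converges in $L^1$. By construction, $q_i\delta_i\le\tau_i$ and $\tau_{i+1}\le\tau_i/2$.

Fix $k$, and let $n$ be the last index with $k_n\le k$. If the list continues beyond $n$, then $k<k_{n+1}$, so $b_{k_n}\le2b_k$. For each ladder, the terms with $i>n$ therefore have total expected norm at most

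$$
\sum_{i>n}\tau_i\le4b_{k_n}\le8b_k.
$$

For $1\le i\le n$, put $\varepsilon_i=2^{k_i}x$. Then $|\delta_i-\delta'_i|\le\mathbb E|d_i-d'_i|\le2\varepsilon_i$. Since $\varepsilon_i/\tau_i$ is nondecreasing,

$$
\left|\frac1{q_i}-\frac1{q'_i}\right|\le\max_{1\le j\le i}\frac{|\delta_j-\delta'_j|}{\tau_j}\le\frac{2\varepsilon_i}{\tau_i}.
$$

Multiplying by $q_iq'_i\delta_i\le\tau_i$ gives $|q_i-q'_i|\delta_i\le2\varepsilon_i$. As $V$ is independent of the ladders, the $i$th terms of the two expansions differ in $L^1$ by at most

$$
|q_i-q'_i|\delta_i+\mathbb E|d_i-d'_i|\le4\varepsilon_i.
$$

The terms up to $n$ thus contribute at most $x+4\sum_{i=1}^n2^{k_i}x\le8\cdot2^kx$. Adding the two tails proves the claim. ∎

**Lemma 4 (Approximating the prior).** *Let $0<\eta\le1$ and $a=\Omega_{\mathcal G}(\eta)$. Then $a\ge\sqrt\eta$, and every $g\in\mathcal G$ satisfies*

$$
|g(s)-g(s')|\le a+\frac{a^2}{\eta}|s-s'|. \tag{5}
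$$

*Moreover, $g$ is within uniform distance $3a$ of a $(2a^2/\eta)$-Lipschitz map.*

*Proof.* The identity, evaluated at two points at distance $\sqrt\eta$, gives $a\ge\sqrt\eta$.

Put $r=\eta/a$. If $0<|s-s'|<r$, then $\eta/|s-s'|>a$, so Definition 3 forces $|g(s)-g(s')|\le a$. Cutting any segment into $\lfloor|s-s'|/r\rfloor+1$ equal pieces gives (5).

By (5), $g$ is $(2a/r)$-Lipschitz on a maximal subset of $\Delta$ with pairwise distances at least $r$. Let $f$ be a Kirszbraun extension from this subset. Every $s$ is at distance less than $r$ from a point of the subset, so $|g(s)-f(s)|\le a+2a$. ∎

**Proof of part (a).** The index $J$ is independent of $S$, so Lemma 2 gives a calibrated forecast with the law of $X_J$. If $D$ follows $\mathcal G$, then (3) and Lemma 3(i) give $X_J=g_D(S)$. Lemma 2 then gives $U_D=g_D(S)$. The method is therefore exact.

Let $W(D,D')\le\eta\le1$ and $a=\Omega_{\mathcal G}(\eta)$. Build both ladders on an optimal coupling. By Lemma 1, we may apply Lemma 3(ii) with $x=3\sqrt\eta$.

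Choose $k\ge0$ with $2a^2/\eta\le4^k<8a^2/\eta$. Since $\psi_{4^k}$ is a best $L^2$ approximation, Lemma 4 gives $b_k\le3a$. Hence

$$
\omega(\eta)\le24\sqrt8\,a+48a<120a.
$$

For $\eta>1$, the bound follows from $\Omega_{\mathcal G}(\eta)\ge1$ and $\omega(\eta)\le\sqrt2$. ∎

**Proof of part (b).** Put $m=(g(s)+g(s'))/2$. For $t\in[0,1]$, let $D_t$ have scores uniform on $\{s,s'\}$, with conditional label means $m+(1-t)v/2$ and $m-(1-t)v/2$.

To transform $D_0$ into $D_t$, move mass $t|v_i|/4$ between $(s,e_i)$ and $(s',e_i)$ for each $i$. Thus

$$
W(D_0,D_t)\le\tfrac t4|v|_1|s-s'|.
$$

Since $D_0$ follows $\mathcal G$, we have $\mathbb E|U_{D_0}-m|=|v|/2$. Calibration and Jensen's inequality give $\mathbb E|U_{D_t}-m|\le(1-t)|v|/2$. The map $u\mapsto|u-m|$ is 1-Lipschitz, so the two forecast laws are at least $t|v|/2$ apart.

Taking $t=\min\{1,4\eta/(|v|_1|s-s'|)\}$ proves (4). The final bound follows from $|v|_1\le\sqrt K|v|$. ∎

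### A.2 The Proof of Theorem 2

We apply Algorithm 2 to a different ladder. Given $(S,Y)$, draw independent variables $Z_{k,i}\sim\operatorname{Poisson}(4^kS_i^2)$ for $k\ge0$ and $1\le i\le K$. Set

$$
X_k=\mathbb E[Y\mid Z_k]=\mathbb E[g_D(S)\mid Z_k],\qquad X_\infty=g_D(S).
$$

*Approximation.* For $N\sim\operatorname{Poisson}(\lambda)$ with $\lambda>0$, the quantity $(\sqrt N-\sqrt\lambda)^2$ is at most both $(N-\lambda)^2/\lambda$ and $N+\lambda$. Its mean is therefore at most $\min\{1,2\lambda\}\le\min\{1,\sqrt{2\lambda}\}$. This also holds for $\lambda=0$.

Let $\widehat S_k$ be the projection of $(2^{-k}\sqrt{Z_{k,i}})_i$ onto $\Delta$. Since $\sum_iS_i=1$,

$$
\mathbb E|\widehat S_k-S|^2\le r_k^2:=\min\{K4^{-k},\ \sqrt2\,2^{-k}\}. \tag{6}
$$

Conditional expectation minimizes squared error. So, for every bounded Borel $f$,

$$
\mathbb E|X_k-X_\infty|\le\big(\mathbb E|f(\widehat S_k)-g_D(S)|^2\big)^{1/2}. \tag{7}
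$$

Taking $f$ Lipschitz and arbitrarily close to $g_D$ in $L^2(\mu)$ shows that $X$ is a ladder.

Define $b_k$ by (3) for this ladder, and report $U_D=X_J$. Each $X_k$ is a calibrated post-processing, and $J$ is independent of the ladder and of $(S,Y)$. Thus $U_D$ is calibrated, and the method is exact by Lemma 3(i).

*Stability of one level.* The laws of $Z_k$ given $s$ and $s'$ have Hellinger affinity $\exp(-4^k|s-s'|^2/2)$. Their total variation distance is consequently at most

$$
\big(1-e^{-4^k|s-s'|^2}\big)^{1/2}\le2^k|s-s'|.
$$

Take any coupling $\gamma$ of cost at most $\eta$. Conditionally on $(S,Y,S',Y')$, couple $Z_k$ and $Z'_k$ maximally, independently across $k$. The event $B=\{(Z_k,Y)=(Z'_k,Y')\}$ then fails with probability $p\le2^k\eta$.

For $z$ with $\mathbb P(B,Z_k=z)>0$, let

$$
h(z)=\mathbb E[Y\mid B,Z_k=z]=\mathbb E[Y'\mid B,Z'_k=z].
$$

On $B$, we have $|X_k-h(Z_k)|\le\sqrt2\,\mathbb P(B^c\mid Z_k)$. Hence $\mathbb E[\mathbf 1_B|X_k-h(Z_k)|]\le\sqrt2p$, and the same holds for $X'_k$. Adding the contribution of $B^c$ gives

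$$
\mathbb E|X_k-X'_k|\le3\sqrt2\cdot2^k\eta.
$$

*Conclusion.* Given $(S,S')$, the variables $X_J$ and $X'_{J'}$ have laws $\kappa_D(S)$ and $\kappa_{D'}(S')$. Lemma 3(ii) therefore gives

$$
\omega^+(\eta)\le34\cdot2^k\eta+16b_k\qquad(k\ge0). \tag{8}
$$

Both claims are trivial for $\eta>1$, so let $\eta\le1$ and $a=\Omega_{\mathcal G}(\eta)$. For $D$ following $g\in\mathcal G$, take $f=g$ in (7). Then (5) and (6) give $b_k\le a+(a^2/\eta)\sqrt K\,2^{-k}$. Choose $2^k\in[t,2t)$ with $t=K^{1/4}a/\eta\ge1$. The right side of (8) is at most

$$
(68K^{1/4}+16+16K^{1/4})a\le100K^{1/4}a.
$$

For a $\Lambda$-Lipschitz prior, (6) and (7) also give $b_k\le2^{1/4}\Lambda2^{-k/2}$. Choosing instead $t=(\Lambda/\eta)^{2/3}\ge1$ bounds (8) by $(68+16\cdot2^{1/4})(\Lambda^2\eta)^{1/3}$, and this constant is below 100. ∎

### A.3 The Proof of Theorem 3

The forecast exists by Lemma 2. If $D$ follows a $\Lambda$-Lipschitz curve, then $\psi_L=g_D$ for all $L\ge\Lambda$, so the method is exact. Lemma 1 and convexity of $W_1$ give

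$$
\omega(\eta)\le\int_0^13\sqrt{\Lambda\eta/v}\,dv=6\sqrt{\Lambda\eta}.
$$

For the Brier score, write $g=g_D$ and let $F(t)=\operatorname{dist}(tg,\mathcal C_1)^2$ in $L^2(\mu)$, for $t>0$. The projection of $tg$ onto $\mathcal C_1$ is $t\psi_{1/t}$. Squared distance to a closed convex set is continuously differentiable, with gradient twice the projection residual. Hence

$$
F(t)=t^2\|g-\psi_{1/t}\|^2,\qquad F'(t)=2t\langle g-\psi_{1/t},g\rangle.
$$

It follows that

$$
\frac{d}{dt}\frac{F(t)}t=2\langle g-\psi_{1/t},g\rangle-\|g-\psi_{1/t}\|^2=\|g\|^2-\|\psi_{1/t}\|^2.
$$

Since $0\in\mathcal C_1$, we have $F(t)/t\le t\|g\|^2\to0$ as $t\to0$. The reciprocal of $\Lambda/V$ is uniform on $(0,1/\Lambda)$, so

$$
\|g\|^2-\mathbb E|U_D|^2=\Lambda\int_0^{1/\Lambda}\big(\|g\|^2-\|\psi_{1/t}\|^2\big)\,dt=\Lambda^2F(1/\Lambda)=\|g-\psi_\Lambda\|^2.
$$

Applying (1) to $U_D$ and to $g(S)$ gives

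$$
\mathbb E|Y-U_D|^2=\mathbb E|Y-g(S)|^2+\|g-\psi_\Lambda\|^2=\mathbb E|Y-\psi_\Lambda(S)|^2.\qquad∎
$$

### A.4 The Proof of Theorem 4

For $w\in[0,1/2]$, let $D_w$ be uniform on $(1/2-w,0)$ and $(1/2+w,1)$. Let $u_0,u_1$ be the corresponding forecasts.

The forecast variance $(u_1-u_0)^2/4$ is continuous in $w$. It is $0$ at $w=0$ because the method is deterministic, and it is $1/4$ at $w=1/2$ by assumption. So $|u_1-u_0|=1/2$ for some $w$.

At that $w$, put $m=(u_0+u_1)/2$ and $T(u,h)=(h-u)(u-m)$. The function $T$ is 2-Lipschitz for the metric $|u-u'|+|h-h'|$, and it has mean zero under every calibrated distribution. Here, however,

$$
\mathbb E\,T(U_{D_w},H)=\frac{u_1-u_0}{4}-\frac1{16}\in\left\{\frac1{16},-\frac3{16}\right\}.
$$

The distance to every calibrated distribution is therefore at least $1/32$. ∎

### A.5 The Proofs of the Corollaries

**Corollary 1.** Apply (4) to the identity and to two points at distance $\sqrt\eta$ on an edge of $\Delta$. This proves the first claim.

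The space of data distributions is compact under $W$, so continuity is equivalent to $\omega(0+)=0$. By Theorem 1, this is attainable exactly when $\Omega_{\mathcal G}(0+)=0$. That condition implies equicontinuity by (5).

Conversely, equicontinuity on the compact set $\Delta$ is uniform. If $|s-s'|<r$ implies $|g(s)-g(s')|\le\varepsilon$ for all $g\in\mathcal G$, then $\Omega_{\mathcal G}(\varepsilon r)\le\varepsilon$. ∎

**Corollary 2.** For every $d>0$, $\min\{\Lambda d^\alpha,\eta/d\}\le\rho$. The condition $\rho\le1$ implies $\eta\le1$, so the identity contributes at most $\sqrt\eta\le\rho$. Thus $\Omega_{\mathcal G}(\eta)\le\rho$.

For the reverse inequality, take

$$
g(s)=e_1+\min\{\Lambda|s-e_1|^\alpha,1\}\,\frac{e_2-e_1}{\sqrt2},
$$

which belongs to $\mathcal G$. Compare $e_1$ with a point at distance $d=(\eta/\Lambda)^{1/(1+\alpha)}\le1$. Then $|v|=\eta/d=\rho$ and $|v|_1=\sqrt2|v|$. Hence $\Omega_{\mathcal G}(\eta)=\rho$, and both bounds follow from Theorem 1. ∎

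**Corollary 3.** With $c=0$ and $\alpha=\beta\to\infty$, the curves approach a step at $1/2$. The unrestricted family is not equicontinuous, so Corollary 1 applies.

In the restricted family, $s^\alpha$ and $(1-s)^\beta$ are $\alpha_0$-Hölder with constant $M$, and the denominator is at least $e^{-M}2^{-M}$. The curves are therefore uniformly $\alpha_0$-Hölder, which gives $\Omega_{\mathcal G}(\eta)=O(\eta^{\alpha_0/(1+\alpha_0)})$.

The parameters $(\alpha,\beta,c)=(\alpha_0,1,0)$ give $g(d)-g(0)\ge d^{\alpha_0}/2$. Taking $d=\eta^{1/(1+\alpha_0)}$ gives the matching lower bound on $\Omega_{\mathcal G}$. Now apply Theorems 1 and 2 with $K=2$. ∎

**Corollary 4.** Since $|z|\le|z|_1\le\sqrt K|z|$, Theorem 3 with $\Lambda=1$ gives the upper bound $\min\{2,6\sqrt{K\eta}\}$.

For the lower bound, put $n=\lfloor K/2\rfloor$ and use $2n$ classes $(i,\sigma)$, with $1\le i\le n$ and $\sigma=\pm1$. Fix $a\in(0,1]$, draw $x$ uniformly from $\{\pm1\}^n$, and take the score

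$$
s_x(i,\sigma)=\frac{1+a\sigma x_i}{2n}.
$$

Under $D$ the label has law $s_x$. Under $D'$ it is uniform on the $2n$ classes, independently of $x$.

For each label $(i,\sigma)$ and each $x$ with $x_i=\sigma$, move mass $2^{-n}a/(2n)$ to the score obtained by flipping $x_i$. This transforms $D$ into $D'$. It moves total mass $a/2$ by $\ell_1$ distance $2a/n$, so it costs $a^2/n$.

An exact method reports $s_x$ under $D$. Under $D'$, the only calibrated forecast is the uniform vector on the $2n$ classes, which is at $\ell_1$ distance $a$ from every $s_x$. Taking $a=\min\{1,\sqrt{n\eta}\}$ completes the proof. ∎
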